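# WHEN IS THE COPULA NEEDED? A SQUARE-ROOT THRESHOLD FOR FUNCTIONAL BAYES CLASSIFICATION WITH POOLED PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Huang and Ruppert classify curves by projecting them on the eigenfunctions of the pooled covariance and joining the scores with a copula. Working with population classifiers, we determine how far their perfect classification results can be strengthened by deleting the copula. For two Gaussian groups, let $S_J$ be a truncated Feldman–Hájek discrepancy between the covariance matrices of the first $J$ scores. If $S_J$ grows at least like $\sqrt J$, the independence classifier is asymptotically perfect for all pooling weights but at most one, whatever the group eigenfunctions are. Under a mild eigenvalue condition, $\sum_J(S_J/J)^2=\infty$ suffices. A lower bound shows that this test is exact. Every nondecreasing growth rate with a convergent series is reached by groups that the copula classifier separates perfectly, but on which all additive rules are nearly useless at every weight. We also show that the worst-case error of the independence classifier on Gaussian groups has exact order $D^{-1/2}$, where $D$ is the sum of the marginal Bhattacharyya distances. For Gaussian copulas with bounded standardized densities and moments, we find the corresponding sharp exponent.

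## 1. Introduction

The error rate of a functional classifier can tend to zero as more scores are used. Delaigle and Hall (2012) established this property, called perfect classification, for the centroid classifier. Berrendero, Cuevas and Torrecilla (2018) related it to the singularity of Gaussian measures. Dai, Müller and Yao (2017) proved it for a classifier, BC, that multiplies the marginal density ratios of the scores. They assumed common group eigenfunctions and independent scores. Huang and Ruppert (2019) removed both assumptions by using the pooled eigenfunctions and adding a copula term. Their Theorems 2 and 3 give perfect classification for the resulting Gaussian copula classifier, BCG.

These theorems leave open whether the copula term is needed, and the theory of independence rules does not settle the question. Bickel and Levina (2004) bound the error of the linear independence rule through the condition number of the within-group correlation matrix. Aoshima and Yata (2019) prove consistency of the diagonal quadratic rule when the variances stay away from zero and infinity, and the marginal divergence dominates the largest covariance eigenvalue. For pooled scores, the within-group correlation matrices can be arbitrarily ill conditioned. Moreover, a difference between two covariance operators need not appear in the marginals at all.

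This paper makes two contributions. First, we show that a large covariance difference must appear in the marginal variances of the pooled scores, except at one pooling weight at most. We find the exact growth rate at which this happens. The matching lower bound covers every classifier that is additive in the scores. It has been observed in simulations that pooled directions can turn correlation differences into variance differences (*Distance-Profile Tests for Functional Data*, 2026, Section 4.3.2), but we know of no earlier general inequality or threshold.

Second, for Gaussian and meta-Gaussian scores, we bound the error of BC in terms of the marginals alone. There is no condition on the correlation matrices, and examples show that the rates cannot be improved.

Section 2 defines the classifiers, and Section 3 compares them on three designs. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

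## 2. Model Setup & Classifiers on Pooled Scores

### 2.1 Methodology

Let $X\in\mathcal L^2(\mathcal T)$, with $E\|X\|^2<\infty$, come from group $k\in\{0,1\}$ with prior $\pi_k\in(0,1)$. Write $P_k$ and $E_k$ for probability and expectation in group $k$. The group means are $0$ and $\mu_d$, and the covariance operators $G_0,G_1$ are positive definite. For a *pooling weight* $w\in(0,1)$, put $w_1=w$, $w_0=1-w$, and
$$G_w=w_0G_0+w_1G_1+w_0w_1\,\mu_d\otimes\mu_d .$$
Huang and Ruppert take $w=\pi_1$. We allow $w$ and $\pi_1$ to be chosen separately.

Let $\lambda_j(w)$ be the eigenvalues of $G_w$ in decreasing order, with eigenfunctions $\phi_j(w)$. Ties are broken arbitrarily. The standardized scores are $x_j=\langle X,\phi_j(w)\rangle/\sqrt{\lambda_j(w)}$. In group $k$, let $\Sigma_k$ be the covariance matrix of $(x_1,\dots,x_J)$, with diagonal entries $v_{jk}$, and let $\delta_j=E_1x_j$. Then
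$$w_0\Sigma_0+w_1\Sigma_1+w_0w_1\delta\delta^T=I,\qquad\text{so}\qquad \Sigma_k\preceq I/w_k,\quad w_0w_1\sum_j\delta_j^2\le1. \tag{2.1}$$
This normalization goes back to Fukunaga and Koontz (1970).

When $x_j$ has density $f_{jk}$ in group $k$, let $\ell_j=\log\{f_{j1}(x_j)/f_{j0}(x_j)\}$. The classifier BC chooses group 1 if
$$\log(\pi_1/\pi_0)+\sum_{j\le J}\ell_j>0 .$$
We write $\mathrm{err}_J(w)$ for its error rate. BCG adds the log ratio of the two Gaussian copula densities. For Gaussian groups it is the Bayes rule based on $x_1,\dots,x_J$. A classifier is *perfect* if its error tends to zero as $J\to\infty$.

A classifier is *additive* if it chooses group 1 when $\sum_{j\le J}h_j(x_j)>0$, for some real measurable functions $h_j$. On Gaussian groups this class contains BC. It also contains the centroid rule, logistic regression, and every generalized additive model on the pooled scores.

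### 2.2 Two measures of group difference

The marginal information is measured by
$$B_j=-\log\int\sqrt{f_{j0}f_{j1}},\qquad D_J=\sum_{j\le J}B_j,\qquad a_j(w)=v_{j1}-v_{j0}.$$

For the joint information, let $\mathcal E$ be a finite-dimensional subspace of $\mathcal L^2(\mathcal T)$. Let $R_k$ be the covariance matrix in group $k$ of the projections of $X$ on a basis of $\mathcal E$. The eigenvalues $\Delta_i$ of $R_1^{-1}R_0$ do not depend on the basis. Define
$$S(\mathcal E)=\sum_i\min\{(\Delta_i-1)^2,1\}.$$

Write $G=G_{1/2}$ and $\lambda_j=\lambda_j(1/2)$. Let $S_J$ be $S(\mathcal E)$ for the span of the first $J$ eigenfunctions of $G$, and let $\vec\mu_J$ hold the projections of $\mu_d$ on them. For Gaussian groups with equal priors, Theorem 2 of Huang and Ruppert (2019) says that BCG is perfect exactly when, on these spans,
$$\sum_{i\le J}(\Delta_i-1)^2\to\infty\qquad\text{or}\qquad\|R_0^{-1/2}\vec\mu_J\|\to\infty. \tag{2.2}$$
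In particular, $S_J\to\infty$ suffices. Under (2.2) the two laws are singular, so by martingale convergence BCG is perfect for all weights and priors.

## 3. Comparison of Classifiers using Constructed Examples

### 3.1 Data Design

All three designs are Gaussian. Throughout, $e_1,e_2,\dots$ is an orthonormal basis of $\mathcal L^2(\mathcal T)$.

**Design V (volatility).** In group $k$, $X(t)=\int_0^t\sigma_k(s)\,dZ(s)$ on $[0,1]$. Here $Z$ is Brownian motion, and $\sigma_0\ne\sigma_1$ are positive continuous functions.

**Design R (rotation).** The groups are centered, and their covariance operators are block diagonal. On the plane spanned by $e_{2i-1},e_{2i}$,
$$G_0=\gamma_i\begin{pmatrix}2&-\epsilon_i\\-\epsilon_i&1\end{pmatrix},\qquad G_1=\gamma_i\begin{pmatrix}2&\epsilon_i\\\epsilon_i&1\end{pmatrix}.$$
Here $1/4\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, and either $\gamma_i=8^{-i}$ or $\gamma_i=i^{-2}$. The groups have equal eigenvalues and differ only in their eigenfunctions.

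**Design M (mean).** Here $G_0=G_1$, and the second condition in (2.2) holds.

### 3.2 Classifier Performance

BCG is perfect in every row of Table 1. The entries for BC follow from the theorems below and their proofs.

| Design | $S_J$ | Limiting behavior of BC |
|---|---|---|
| V | see Section S3.3 | perfect for all $w$ but at most one |
| R, $\epsilon_i$ a small constant | order $J$ | perfect if and only if $w\ne1/2$ |
| R, $\sum\epsilon_i^2=\infty$, $\sum\epsilon_i^4$ small | $o(\sqrt J)$ | error near $1/2$ for every $w$ |
| M | $0$ | limiting error in $(0,0.007)$ at $w=1/2$ |

*Table 1. Equal priors, with $\gamma_i=8^{-i}$ in Design R.*

## 4. Theoretical Asymptotic Properties

### 4.1 Error of BC under arbitrary score correlations

**Assumption 1.** In each group, the scores $x_1,\dots,x_J$ have a Gaussian copula for every $J$. There are constants $A\ge1$ and $q\ge2$ such that, for all $j$ and $k$, the density $g_{jk}$ of $(x_j-E_kx_j)/\sqrt{v_{jk}}$ satisfies $g_{jk}\le A$ and $\int|y|^qg_{jk}(y)\,dy\le A$.

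With $q=4$, the two bounds are conditions (C1) and (C2) in the arXiv version of Dai et al. (2017). Nothing is assumed about the copula correlations.

**Theorem 1.** *Fix $w$ and $\pi_1$.*

*a) For Gaussian groups, $\mathrm{err}_J(w)\le CD_J^{-1/2}$ for all $J$, where $C$ depends only on $w$ and $\pi_1$. There are centered Gaussian groups with $D_J\to\infty$ and $\limsup_JD_J^{1/2}\,\mathrm{err}_J(w)>0$.*

*b) Under Assumption 1, $\mathrm{err}_J(w)\le CD_J^{-r}$ for every $0<r<q/(2q+2)$, where $C$ depends only on $w,\pi_1,A,q,r$. For every $r>q/(2q+2)$, there are groups satisfying Assumption 1 for some $A$, with $D_J\to\infty$ and $\limsup_JD_J^{\,r}\,\mathrm{err}_J(w)=\infty$.*

Under Assumption 1, therefore, $D_J\to\infty$ makes BC perfect. This is Kakutani's (1948) criterion for independent scores. Theorem 3 of Huang and Ruppert requires a subsequence of normalized density ratios to tend to zero or infinity, whereas here each $B_j$ may be small.

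The copula does affect the rate. For centered Gaussian groups and $w=1/2$, the joint Hellinger affinity is $(\det\Sigma_0\det\Sigma_1)^{1/4}$. By Hadamard's inequality this is at most $e^{-D_J}$. The error of BCG is thus exponentially small in $D_J$, while that of BC can be polynomial.

### 4.2 Perfect classification without a copula

The next inequality bounds the joint information by the marginal information at two weights. It uses only second moments.

**Proposition 1.** *Let $w\ne w'$, $c_1>0$ and $J\ge1$. Suppose that $\langle\psi,G\psi\rangle\ge c_1\lambda_J\|\psi\|^2$ for all $\psi$ in a finite-dimensional subspace $\mathcal E$. Then*
$$S(\mathcal E)\le C+C\sum_{j\ge1}\min\Big(1,\frac{\lambda_j}{\lambda_J}\Big)\{|a_j(w)|+|a_j(w')|\},$$
*where $C$ depends only on $w,w',c_1$. In particular, the bound holds for $S_J$, with $c_1=1$.*

**Assumption 2.** $\sup_{j\ge J\ge1}\,j\lambda_j/(J\lambda_J)<\infty$.

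This holds if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, and also under geometric decay.

**Theorem 2.** *Suppose that one of the following holds:*

*a) $\liminf_JS_J/\sqrt J>0$;*

*b) Assumption 2 holds and $\sum_J(S_J/J)^2=\infty$.*

*Then $\sum_ja_j(w)^2=\infty$ for all $w\in(0,1)$ with at most one exception. For each nonexceptional $w$ and any priors:*

*i) if the groups are Gaussian, BC is perfect;*

*ii) if each group has independent standardized Karhunen–Loève scores in its own eigenbasis, with uniformly bounded fourth moments, then thresholding $\sum_{j\le J}a_j(w)x_j^2$ at the midpoint of its two group means is perfect.*

*The theorem remains true if $S_J$ is replaced by $S(\mathcal E_J)$, for any subspaces $\mathcal E_J$ that satisfy the hypothesis of Proposition 1 with a fixed $c_1$.*

Taking $w=\pi_1$ shows that, for Gaussian groups under a) or b), the copula can be deleted from the classifier of Huang and Ruppert for all priors but at most one. Of any two weights, at least one gives a perfect BC. The last sentence of the theorem lets us check the hypothesis without computing eigenfunctions, as we do for Design V in Section S3.3.

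### 4.3 A lower bound for all additive classifiers

Say that a weight is *$\eta$-blind* if, for every $J$ and every additive classifier on its first $J$ scores,
$$P_0(\text{choose }1)+P_1(\text{choose }0)\ge1-\eta .$$
Ignoring the data gives the value $1$.

**Theorem 3.** *Let $\eta\in(0,1)$.*

*a) Let $s_J\ge0$ be nondecreasing, with $\sum_J(s_J/J)^2<\infty$. In Design R, which satisfies Assumption 2, the $\epsilon_i$ can be chosen so that $S_J\ge s_J$ for all large $J$, BCG is perfect, and every $w$ at which $G_w$ has no tied eigenvalues is $\eta$-blind. This covers every $w$ if $\gamma_i=8^{-i}$, and all but countably many $w$ if $\gamma_i=i^{-2}$.*

*b) In Design R with a small constant $\epsilon_i=\epsilon$, we have $\liminf S_J/J>0$, and yet $w=1/2$ is $\eta$-blind.*

*c) Take $\gamma_i=8^{-i}$ in b), with $\epsilon$ small enough. There is a third centered Gaussian group such that every pooling of the three groups that gives it weight at least $\eta$ is $\eta$-blind for groups 0 and 1.*

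Theorems 2 and 3 a) together give an exact test. Fix a nondecreasing sequence $s_J\ge0$, and consider all Gaussian pairs satisfying Assumption 2. The condition that $S_J\ge s_J$ for large $J$ guarantees a perfect additive classifier at some weight if and only if
$$\sum_J(s_J/J)^2=\infty .$$
Thus growth like $\sqrt{J/\log J}$ is enough, and growth like $\sqrt J/\log J$ is not. The test concerns guarantees. An individual pair below the threshold may still be separated by BC.

Part b) shows that the exceptional weight in Theorem 2 can occur, even at the natural choice $w=1/2$. Part c) shows that the theorem does not carry over to three groups. The inverse copula correlation matrices in these examples have at most two nonzero entries per row, so sparsity does not remove the lower bound.

### 4.4 When only the means differ

The second condition in (2.2) behaves differently from the first.

**Theorem 4.** *In Design M with $\pi_1=w=1/2$, the error of BC converges to a strictly positive limit. The supremum of this limit over all such models is*
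$$\Phi\Big(-\sqrt{(70+26\sqrt{13})/27}\Big)\approx0.0069,$$
*where $\Phi$ is the standard normal distribution function.*

So the copula is always needed for perfect classification in this design, but its limiting gain is below $0.7$ percentage points. The loss comes from the term $\mu_d\otimes\mu_d$ in $G_w$. Dai et al. (2017) pool without that term, and in their basis BC is the Bayes rule for Design M.

## 5. Discussion

### 5.1 Remarks

Unequal group eigenfunctions do not by themselves make a copula necessary for perfect classification. For two Gaussian groups, it can be necessary only below the square-root threshold or at a single weight. Above the threshold it may still reduce the error greatly at a given $J$, so there is no conflict with the simulations of Huang and Ruppert.

Theorem 1 b) is false for $t$-copulas. Let $Z$ be a centered Gaussian process with positive definite covariance, and let $\nu\chi^2$ be an independent chi-square variable with $\nu>q$ degrees of freedom. Take $X=Z/\chi$ in one group and $X=2Z/\chi$ in the other. Then $D_J$ is a positive multiple of $J$. However, the two laws are scale mixtures of $Z$ with equivalent mixing distributions, so no classifier is perfect.

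### 5.2 Future Work

Like Theorems 2 and 3 of Huang and Ruppert, our results treat the densities and eigenfunctions as known. We have not studied the training size needed to attain them. It is also open whether Assumption 2 can be dropped from Theorem 2 b), and whether BC itself is perfect in the non-Gaussian setting of Theorem 2 ii).

---

# Supplementary Materials

Besides (2.2), we use three published results.

**(Q1)** (Chen, Dafnis and Paouris, 2015, Theorem 1(i).) Let $z$ be a Gaussian vector with standard normal coordinates and correlation matrix $\Omega\preceq pI$. Then $E\prod_jh_j(z_j)\le\prod_j\{Eh_j(z_j)^p\}^{1/p}$ for all measurable $h_j\ge0$.

**(Q2)** (Hardy, Littlewood and Pólya, 1952, Chapter IX.) The matrix $\{1/\max(i,j)\}_{i,j\ge1}$ is bounded on $\ell^2$.

**(Q3)** (Kolmogorov and Rozanov, 1960.) If the vectors $\mathbf U,\mathbf V$ are jointly Gaussian, then $|\mathrm{corr}\{f(\mathbf U),g(\mathbf V)\}|$ is at most their largest canonical correlation.

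For Gaussian marginals,
$$B_j=\frac{\delta_j^2}{4(v_{j0}+v_{j1})}+\frac14\log\frac{(v_{j0}+v_{j1})^2}{4v_{j0}v_{j1}}. \tag{S.1}$$
The positive constants $c,C$ may change from line to line.

## S1. Splitting the Scores

Work under $P_0$ and Assumption 1. Gaussian groups satisfy it with $A=1$ and $q=2$. Let $z_j=\Phi^{-1}\{F_{j0}(x_j)\}$, where $F_{j0}$ is the distribution function of $x_j$. Let $\Omega$ be the correlation matrix of $(z_1,\dots,z_J)$, and put $\kappa=16A^2/w_0$.

For $0<\tau\le1/4$, define
$$W=\{j\le J:\ v_{j0}<\tau,\ w_0w_1\delta_j^2\le1/2\},\qquad T=\{1,\dots,J\}\setminus W .$$
Write $L_T=\sum_{j\in T}\ell_j$ and $D_T=\sum_{j\in T}B_j$, and define $L_W,D_W$ likewise.

**Lemma S1.** *We have $\Omega\preceq\kappa\,\mathrm{diag}(1/v_{j0})$, and $v_{j1}\ge1/4$ for $j\in W$. If $D_T<\infty$, then for all $s>0$,*
$$P_0(L_T\ge-2D_T+s)\le e^{-s\tau/(4\kappa)}. \tag{S.2}$$

*Proof.* Almost surely, $x_j=F_{j0}^{-1}\{\Phi(z_j)\}$. Since $f_{j0}\le A/\sqrt{v_{j0}}$, the difference $x_j-\sqrt{v_{j0}}\,\Phi(z_j)/A$ is a nondecreasing function of $z_j$. Its covariance with $z_j$ is therefore nonnegative. As $E\{z_j\Phi(z_j)\}>1/4$, we get
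$$b_j:=E_0(x_jz_j)\ge\sqrt{v_{j0}}/(4A).$$

The residual $x_j-b_jz_j$ is a function of $z_j$ that is uncorrelated with $z_j$. Because $E(z_l\mid z_j)=\Omega_{lj}z_j$, it is uncorrelated with every $z_l$. Hence
$$\mathrm{diag}(b)\,\Omega\,\mathrm{diag}(b)\preceq\Sigma_0\preceq I/w_0,$$
which gives the first claim. The second follows from the diagonal of (2.1).

By (2.1), at most one index has $w_0w_1\delta_j^2>1/2$. So all but at most one $j\in T$ have $v_{j0}\ge\tau$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus the submatrix of $\Omega$ indexed by $T$ has norm at most $\kappa/\tau+1\le p:=2\kappa/\tau$. By (Q1),
$$E_0e^{L_T/(2p)}\le\prod_{j\in T}(E_0e^{\ell_j/2})^{1/p}=e^{-D_T/p}.$$
Markov's inequality gives (S.2). ∎

## S2. Proof of Theorem 1

Put $D=D_J$, $L=L_T+L_W$, and $c_0=|\log(\pi_1/\pi_0)|$. For the upper bounds, it suffices to bound $P_0(L\ge-c_0)$. The other error is handled by exchanging the labels and subtracting $\mu_d$.

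If $D=\infty$, then $L=-\infty$ almost surely under $P_0$. By enlarging $C$, we may therefore assume that $D$ is finite and exceeds any fixed constant.

### S2.1 Upper bound in a)

Take $\tau=D^{-1/2}$ and $s=D^{3/4}$. The right side of (S.2) is then $O(D^{-1/2})$.

For $j\in W$, let $k_j=-\log(4v_{j0})\ge\frac13\log D$. Since $1/4\le v_{j1}\le1/w_1$, the Gaussian density formula and (S.1) give
$$2\ell_j\le z_j^2-k_j,\qquad B_j\le C+k_j/4\le k_j .$$
Let $K=\sum_{j\in W}k_j$ and $N=K+4D_T\ge D$. If $L\ge-c_0$ and $L_T<-2D_T+s$, then
$$\sum_{j\in W}z_j^2\ge N-3s. \tag{S.3}$$
It remains to bound the probability of (S.3). We may assume that $W$ is nonempty.

Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of the submatrix of $\Omega$ indexed by $W$, with orthonormal eigenvectors $u_i$. By Lemma S1, $\theta_iu_iu_i^T\preceq\kappa\,\mathrm{diag}(1/v_{j0})$. Hence $\theta_i\sum_ju_{ij}^2v_{j0}\le\kappa$, and Jensen's inequality gives
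$$\log\{\theta_i/(4\kappa)\}\le\sum_ju_{ij}^2k_j.$$
Since $\sum_i\theta_iu_{ij}^2=1$ and $k_j\ge0$, every set $I$ of indices satisfies
$$\sum_{i\in I}\theta_i\log\{\theta_i/(4\kappa)\}\le K. \tag{S.4}$$

Put $t=\log\{D/(8\kappa\log D)\}$ and $\bar\theta=N/t\ge D/\log D$. Any $\theta_i>\bar\theta/2$ has $\log\{\theta_i/(4\kappa)\}>t$. By (S.4), these eigenvalues sum to at most $\bar\theta$. Consequently,
$$\theta_1\le\bar\theta,\qquad\theta_i\le\bar\theta/2\ \ (i\ge2),\qquad\sum_i\theta_i=|W|\le\frac{3K}{\log D}\le3\bar\theta .$$

Write $\sum_{j\in W}z_j^2=\sum_i\theta_i\xi_i^2$, with independent standard normal $\xi_i$. This is at most $\bar\theta(\xi_1^2+V)$, where $V=\sum_{i\ge2}(\theta_i/\bar\theta)\xi_i^2$. Since $(1-u)^{-1/2}\le e^u$ on $[0,3/4]$,
$$Ee^{3V/4}=\prod_{i\ge2}\{1-3\theta_i/(2\bar\theta)\}^{-1/2}\le e^{9/2}.$$

Event (S.3) implies $\xi_1^2+V\ge y:=t-1$. Split according to whether $V>3y/4$, and use $P(\xi_1^2\ge u)\le u^{-1/2}e^{-u/2}$. This gives
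$$P(\xi_1^2+V\ge y)\le Ce^{-9y/16}+2y^{-1/2}e^{-y/2}Ee^{V/2}\le Cy^{-1/2}e^{-y/2}.$$
Finally, $y\ge\frac12\log D$ and $e^{-y/2}\le C(\log D/D)^{1/2}$. The bound is therefore at most $CD^{-1/2}$. ∎

### S2.2 Upper bound in b)

Choose $0<t<q/(q+1)$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2t/2\ge r$. Take $\tau=D^{-(1-\varepsilon)}$ and $s=\varepsilon D/2$. The right side of (S.2) is then $O(D^{-r})$.

Because $q(1-t)/t>1$, Hölder's inequality gives
$$\int g_{j0}^{1-t}\le\Big\{\int g_{j0}(y)(1+|y|)^q\,dy\Big\}^{1-t}\Big\{\int(1+|y|)^{-q(1-t)/t}\,dy\Big\}^t\le C .$$
For $j\in W$ we have $f_{j1}\le2A$. Therefore
$$E_0e^{t\ell_j}\le(2A)^tv_{j0}^{t/2}\int g_{j0}^{1-t}\le C\tau^{t/2}.$$
Also, $E_0e^{\ell_j/2}=e^{-B_j}$. With $t'=(1-\varepsilon)t+\varepsilon/2\le1$, a second use of Hölder's inequality gives
$$E_0e^{t'(\ell_j+\varepsilon B_j)}\le C\tau^{(1-\varepsilon)t/2}\le CD^{-r}.$$

If $W$ is nonempty, Markov's inequality and convexity of the exponential now yield
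$$P_0(L_W+\varepsilon D_W>0)\le E_0\exp\Big\{\frac{t'}{|W|}\sum_{j\in W}(\ell_j+\varepsilon B_j)\Big\}\le CD^{-r}.$$
If $W$ is empty, so is this event. Outside this event and the one in (S.2),
$$L\le-2D_T+\varepsilon D/2-\varepsilon D_W\le-\varepsilon D/2<-c_0 .\qquad∎$$

### S2.3 Lower bounds

For a), let $\zeta$ be standard normal. For b), let $\zeta$ be a Student variable scaled to unit variance, with degrees of freedom $\nu>q$ chosen so that $\nu/(2\nu+2)<r$.

We first build a block of $m$ scores. Under $P_0$, each score is distributed as $\zeta/\sqrt m$, and the copula is Gaussian with all correlations equal to $\rho\in(0,1)$. The covariance matrix $\Sigma_0$ is positive definite with trace one, so $\Sigma_0\preceq I$. Under $P_1$, the block is $N\{0,(I-w_0\Sigma_0)/w_1\}$. Its scores have a common variance $v\in[1,1/w_1]$.

The common marginal log ratio $\ell$ is continuous and does not depend on $\rho$. Let $\beta_m=P\{\ell(\zeta/\sqrt m)>1\}$. As $\rho\uparrow1$, the sum of the $\ell_j$ over the block converges in $P_0$-distribution to $m\,\ell(\zeta/\sqrt m)$. We can therefore fix $\rho$ so that this sum exceeds $m$ with probability at least $\beta_m/2$.

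In the normal case,
$$2\ell(\zeta/\sqrt m)=\{1-1/(mv)\}\zeta^2-\log(mv).$$
Thus $\ell>1$ once $\zeta^2>\log m+C$, and $\beta_m\ge c(m\log m)^{-1/2}$ for large $m$. By (S.1), each $B_j\ge c\log m$.

In the Student case, the group 0 density at $\zeta/\sqrt m$ is at most $C\sqrt m\,|\zeta|^{-\nu-1}$. The group 1 density is at least $c$ on $[-1,1]$. Thus $\ell>1$ when $Cm^{1/(2\nu+2)}<|\zeta|\le\sqrt m$, and $\beta_m\ge cm^{-\nu/(2\nu+2)}$ for large $m$. Also $B_j\ge1$ for large $m$, since one marginal concentrates at zero while the other has bounded density.

Now concatenate independent blocks of increasing sizes. Choose each size $m$ so large that $\log(\pi_1/\pi_0)$ plus the sum of all earlier $\ell_j$ exceeds $-m$ with $P_0$-probability at least $1/2$. Set $X=\sum_jj^{-1}x_je_j$. Then $G_w=\sum_jj^{-2}e_j\otimes e_j$, so the $x_j$ are indeed the standardized pooled scores.

At the end of a block of size $m$, $\mathrm{err}_J(w)\ge\pi_0\beta_m/4$. At the same index, $D_J\ge cm\log m$ in the normal case and $D_J\ge m$ in the Student case. Both claims follow. ∎

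## S3. Proofs of Proposition 1 & Theorem 2

### S3.1 Proposition 1

Define the trace-class operator
$$H=G_{w'}-G_w=(w'-w)\{G_1-G_0+(1-w-w')\mu_d\otimes\mu_d\},$$
and let $\mathcal R_u=(G_u+\lambda_JI)^{-1}$ for $u\in\{w,w'\}$. The resolvent identity gives
$$\mathrm{tr}(\mathcal R_wH)-\mathrm{tr}(\mathcal R_{w'}H)=\mathrm{tr}(\mathcal R_wH\mathcal R_{w'}H). \tag{S.5}$$
This is the familiar identity behind the concavity of the log determinant. Its left side involves only marginal quantities, while its right side controls $S(\mathcal E)$.

*The left side.* In the eigenbasis of $G_w$,
$$\mathrm{tr}(\mathcal R_wH)=(w'-w)\sum_j\frac{\lambda_j(w)}{\lambda_j(w)+\lambda_J}\{a_j(w)+(1-w-w')\delta_j^2\}.$$
Since $G_w\preceq2G$, we have $\lambda_j(w)\le2\lambda_j$. Together with (2.1), this gives
$$|\mathrm{tr}(\mathcal R_wH)|\le2\sum_j\min(1,\lambda_j/\lambda_J)\,|a_j(w)|+\frac1{w(1-w)}. \tag{S.6}$$
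The same bound holds with $w'$ in place of $w$.

*The right side.* Let $d=\dim\mathcal E$, and choose a linear bijection $\Psi:\mathbb R^d\to\mathcal E$ with $\Psi^*G\Psi=I$. Put $c_2=2+1/c_1$. By hypothesis, $\Psi^*(G_u+\lambda_JI)\Psi\preceq c_2I$. An operator and its adjoint have the same norm, so this is equivalent to $\Psi\Psi^*\preceq c_2\mathcal R_u$.

The quantity $\mathrm{tr}(\mathcal AH\mathcal BH)$ is nondecreasing in each of the positive operators $\mathcal A$ and $\mathcal B$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
$$\mathrm{tr}(\mathcal R_wH\mathcal R_{w'}H)\ge c_2^{-2}\|\Psi^*H\Psi\|_F^2. \tag{S.7}$$

Put $R_k=\Psi^*G_k\Psi$ and $m=\Psi^*\mu_d$. The matrix
$$M=(R_0+R_1)/2=I-mm^T/4$$
is positive definite. Thus $\|m\|^2\le4$ and $\|I-M^{1/2}\|_F\le1$.

The matrix $\Gamma=M^{-1/2}(R_1-R_0)M^{-1/2}$ has eigenvalues $2(1-\Delta_i)/(1+\Delta_i)$. So its operator norm is at most $2$, and $\|\Gamma\|_F\ge\frac23S(\mathcal E)^{1/2}$. Moreover,
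$$\|R_1-R_0-\Gamma\|_F\le\|(M^{1/2}-I)\Gamma M^{1/2}\|_F+\|\Gamma(M^{1/2}-I)\|_F\le4 .$$
It follows that
$$\|\Psi^*H\Psi\|_F\ge|w'-w|\{\tfrac23S(\mathcal E)^{1/2}-8\}.$$
Combining this with (S.5)–(S.7) proves the proposition. ∎

### S3.2 Theorem 2

Suppose that $a(w)$ and $a(w')$ are both square summable for some $w\ne w'$. Put $\alpha_j=|a_j(w)|+|a_j(w')|$. We use $S_J$ only through Proposition 1, so the argument also covers $S(\mathcal E_J)$.

*Case a).* The $\lambda_j$ are positive, nonincreasing and summable, so $j\lambda_j\to0$. Hence infinitely many $J$ satisfy $j\lambda_j\le J\lambda_J$ for all $j\ge J$. For these $J$,
$$\frac{S_J}{\sqrt J}\le\frac C{\sqrt J}+C\sum_j\frac{\min(1,J/j)}{\sqrt J}\,\alpha_j .$$
The vectors $\{J^{-1/2}\min(1,J/j)\}_{j\ge1}$ are bounded in $\ell^2$ and tend to zero coordinatewise. They therefore converge weakly to zero. So the right side tends to zero, contradicting a).

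*Case b).* Under Assumption 2, for every $J$,
$$\frac{S_J}J\le\frac CJ+C\sum_j\frac{\alpha_j}{\max(j,J)} .$$
By (Q2), the right side is square summable in $J$, contradicting b).

Now fix $w$ with $V_J:=\sum_{j\le J}a_j(w)^2\to\infty$. For Gaussian groups, (S.1) and (2.1) give
$$B_j\ge-\frac14\log\Big\{1-\frac{a_j^2}{(v_{j0}+v_{j1})^2}\Big\}\ge ca_j^2 .$$
Thus $D_J\to\infty$, and i) follows from Theorem 1 a).

For ii), let $\mathsf A=\mathrm{diag}(a_1,\dots,a_J)$ and $Q=x^T\mathsf Ax$. The $a_j$ are bounded, so (2.1) gives
$$E_1Q-E_0Q=V_J+\sum_{j\le J}a_j\delta_j^2=V_J+O(1).$$
In group $k$, write $x=k\delta+\mathsf B\xi$. Here $\xi$ is the sequence of independent standardized scores, and $\mathsf B\mathsf B^*=\Sigma_k\preceq I/w_k$.

The part of $Q$ that is linear in $\xi$ has bounded variance. By independence and the fourth moment bound, the quadratic part has variance at most $C\|\mathsf B^*\mathsf A\mathsf B\|_F^2\le CV_J$. Chebyshev's inequality bounds both errors of the midpoint rule by $O(1/V_J)$. ∎

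### S3.3 Design V

In this design,
$$\langle\psi,G_k\psi\rangle=\int_0^1\sigma_k(s)^2\Big(\int_s^1\psi\Big)^2ds .$$
So $G$ lies between two positive multiples of the Brownian covariance, and $\lambda_J\asymp J^{-2}$.

Let $\psi_i$ equal $1$ on the left half of $[(i-1)/J,i/J]$, $-1$ on the right half, and $0$ elsewhere. Let $\mathcal E_J$ be the span of $\psi_1,\dots,\psi_J$. The function $s\mapsto\int_s^1\psi_i$ is supported on the same interval and has squared norm $\|\psi_i\|^2/(12J^2)$. Thus both $R_k$ are diagonal, and the hypothesis of Proposition 1 holds with a fixed $c_1$.

Each $\Delta_i$ is a ratio of local weighted averages of $\sigma_0^2$ and $\sigma_1^2$. Hence
$$\frac{S(\mathcal E_J)}J\to\int_0^1\min\{(\sigma_0^2/\sigma_1^2-1)^2,1\}>0,$$
and Theorem 2 a) applies.

## S4. Proof of Theorem 3

### S4.1 Sums of weakly dependent variables

**Lemma S2.** *Let $U,V$ be real random variables such that $|\mathrm{corr}\{f(U),g(V)\}|\le\rho$ whenever the correlation is defined, where $0<\rho\le1$. Let $U',V'$ be independent with the same marginals. Then*
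$$|P(U+V>0)-P(U'+V'>0)|\le3\sqrt\rho .$$

*Proof.* Let $N=\lceil1/\rho\rceil$. Cut the line at the quantiles of $U$ of orders $1/N,\dots,(N-1)/N$. The cut points and the open intervals they determine form fewer than $2N$ cells. Each open interval has $U$-probability at most $1/N$.

For a cell $I$, let $A_I$ be the set of $v$ with $u+v>0$ for all $u\in I$. Let $A_I'$ be the set of $v$ with $u+v>0$ for some $u\in I$. Then
$$\sum_IP(U\in I,V\in A_I)\le P(U+V>0)\le\sum_IP(U\in I,V\in A_I'),$$
and the same holds for $(U',V')$.

Replacing $(U,V)$ by $(U',V')$ changes either sum by at most $\frac\rho2\sum_I\sqrt{P(U\in I)}\le\rho\sqrt N$. The set $A_I'\setminus A_I$ is empty if $I$ is a point, and equals $-I$ if $I$ is an open interval. These sets are disjoint, so for $(U',V')$ the two sums differ by at most $1/N$. The total is at most $\rho\sqrt N+1/N\le3\sqrt\rho$. ∎

### S4.2 Pooled scores in Design R

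Put $u=2w-1$. On plane $i$, the eigenvalues of $G_w$ are
$$\gamma_i\Big(\tfrac32\pm\sqrt{\tfrac14+u^2\epsilon_i^2}\Big)\in[0.9\gamma_i,\,2.1\gamma_i].$$
Assumption 2 follows, and there are no ties if $\gamma_i=8^{-i}$. If $\gamma_i=i^{-2}$, the eigenvalues are analytic in $u$ and are distinct at $u=0$, because $\sqrt2$ is irrational. Ties then occur for at most countably many $w$, and not at $w=1/2$.

Without ties, the pooled eigenfunctions are obtained, up to sign and order, by rotating $e_{2i-1},e_{2i}$ through an angle $\vartheta_i$ with $\tan2\vartheta_i=2u\epsilon_i$. In particular,
$$|\sin2\vartheta_i|\le2\epsilon_i. \tag{S.8}$$
After division by $\gamma_i$, the two projections on plane $i$ have, in group $k$, the variances
$$\tfrac32\pm\{\tfrac12\cos2\vartheta_i+(2k-1)\epsilon_i\sin2\vartheta_i\}\ge\tfrac12$$
and the covariance $-\frac12\sin2\vartheta_i+(2k-1)\epsilon_i\cos2\vartheta_i$. Their correlation is thus at most $4\epsilon_i$ in absolute value.

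Each variance differs between the groups by $2\epsilon_i|\sin2\vartheta_i|$. By (S.1), each of the two scores has
$$B_j\le\frac{(v_{j1}-v_{j0})^2}{16v_{j0}v_{j1}}\le\epsilon_i^2\sin^22\vartheta_i .$$

An additive classifier chooses group 1 on an event $\mathcal C=\{U+V>0\}$. Here $U$ is a function of the first scores of finitely many planes, and $V$ is a function of their second scores. The planes are independent, so (Q3) lets us apply Lemma S2 in either group with $\rho=4\epsilon_1$.

Let $\bar P_k$ be the product of the score marginals in group $k$. Under $\bar P_k$, the variables $U$ and $V$ are independent and keep their $P_k$-laws. Hence $|P_k(\mathcal C)-\bar P_k(\mathcal C)|\le6\sqrt{\epsilon_1}$. On the first $J$ scores, the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $(1-e^{-2D_J})^{1/2}\le(2D_J)^{1/2}$. Therefore
$$|P_1(\mathcal C)-P_0(\mathcal C)|\le12\sqrt{\epsilon_1}+2\Big(\sum_i\epsilon_i^2\sin^22\vartheta_i\Big)^{1/2}. \tag{S.9}$$
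A weight is $\eta$-blind whenever the right side is at most $\eta$.

Next we bound $S_J$ from below. At most $3i$ eigenvalues of $G$ are as large as $\gamma_i$. So the span of its first $J$ eigenfunctions contains every plane with $i\le J/3$. These planes are invariant under both $G_k$. The larger $\Delta$ on plane $i$ is $(\sqrt2+\epsilon_i)/(\sqrt2-\epsilon_i)\ge1+\epsilon_i$. Thus
$$S_J\ge\sum_{i\le J/3}\epsilon_i^2\ge\lfloor J/3\rfloor\,\epsilon_J^2. \tag{S.10}$$

### S4.3 Choice of parameters

*a)* Adding $\log(J+1)$ to $s_J$, we may assume that $s_J>0$ and $s_J\to\infty$. Put
$$b_i=4\sum_{l\ge i}s_l/l^2 .$$
This sequence is decreasing, is square summable by (Q2), and satisfies $b_J\ge4s_J/J$. Let $\epsilon_i^2=\min(b_i,\beta)$, with $0<\beta\le1/16$.

For large $J$ we have $\epsilon_J^2=b_J$, so (S.10) gives $S_J\ge s_J$. By (2.2), BCG is perfect. By (S.8), the right side of (S.9) is at most
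$$12\beta^{1/4}+4\Big\{\sum_i\min(b_i,\beta)^2\Big\}^{1/2}.$$
This bound does not depend on $w$. By dominated convergence, it is below $\eta$ for small $\beta$.

*b)* At $w=1/2$, every $\vartheta_i=0$. So (S.9) is at most $12\sqrt\epsilon$, while (S.10) gives $\liminf S_J/J\ge\epsilon^2/3$.

*c)* Give the third group the covariance $2^i\gamma_i\,\mathrm{diag}(2,1)$ on plane $i$. For weights $w_0,w_1,w_2$ with $w_2\ge\eta$, put $n_i=1-w_2+2^iw_2\ge\max(1,2^i\eta)$. The pooled covariance on plane $i$ is
$$\gamma_i\begin{pmatrix}2n_i&(w_1-w_0)\epsilon\\(w_1-w_0)\epsilon&n_i\end{pmatrix}.$$
Its two eigenvalues are distinct and lie in $[0.9\gamma_in_i,\,2.1\gamma_in_i]$. Since $\gamma_{i+1}n_{i+1}\le\gamma_in_i/4$, there are no ties.

The rotation angles satisfy $|\sin2\vartheta_i|\le2\epsilon/n_i$. So (S.8) holds, and the derivation of (S.9) applies unchanged. Its right side is at most $12\sqrt\epsilon+4\epsilon^2/\eta$, which is below $\eta$ for small $\epsilon$. ∎

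## S5. Proof of Theorem 4

Put $b=(\delta_1,\dots,\delta_J)^T/2$ and $p_j=\delta_j^2/4$. By (2.1), $\Sigma_0=\Sigma_1=I-bb^T$. This matrix is positive definite, so $\sum_{j\le J}p_j<1$ for every $J$. The squared Mahalanobis distance is $4\|b\|^2/(1-\|b\|^2)$, and it diverges by assumption. Hence $(p_j)$ is a probability distribution with infinite support.

Let $y_j=1/(1-p_j)$. BC chooses group 1 when
$$\sum_{j\le J}b_jy_j(x_j-b_j)>0 .$$
In group $k$, this statistic is normal with mean $(2k-1)\sum_{j\le J}p_jy_j$ and variance $\sum_{j\le J}p_jy_j^2-(\sum_{j\le J}p_jy_j)^2$.

Let $\Xi$ take the value $y_j$ with probability $p_j$. It is bounded. It is not constant, because the positive $p_j$ cannot all be equal. Therefore
$$\mathrm{err}_J(1/2)\to\Phi\big(-E\Xi/\sqrt{\mathrm{var}\,\Xi}\,\big)>0 .$$

Let $a=\max_jp_j$, $h=1/(1-a)$, and $m=E\Xi$. Since $1\le\Xi\le h$, we have $E\{(h-\Xi)(\Xi-1)\}\ge0$. This gives the bound of Bhatia and Davis (2000),
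$$\frac{\mathrm{var}\,\Xi}{m^2}\le\omega(m):=\frac{(h-m)(m-1)}{m^2}.$$
The function $\omega$ has its maximum $(h-1)^2/(4h)$ at $m=2h/(h+1)$, and decreases beyond that point. This maximum is the Kantorovich bound used by Bickel and Levina (2004). If $a\le1/2$, it is at most $1/8$.

If $a>1/2$, then $m\ge ah+1-a\ge(h+1)/2\ge2h/(h+1)$. So
$$\omega(m)\le\omega(ah+1-a)=\frac{a^3(1-a)}{(1-a+a^2)^2}.$$
The derivative of the last expression has the sign of $a^2-5a+3$. Its maximum is therefore at $a_*=(5-\sqrt{13})/2$, where it equals $27/(70+26\sqrt{13})>1/8$. This proves the upper bound.

For sharpness, take $p_1=a_*$ and $p_j=(1-a_*)(1-\rho)\rho^{j-2}$ for $j\ge2$. As $\rho\uparrow1$, $\Xi$ converges boundedly to a variable equal to $1/(1-a_*)$ with probability $a_*$, and to $1$ otherwise. That variable attains the bound.

It remains to realize these $p_j$ by a model. Set
$$\mu_d=2\sum_jp_je_j,\qquad G_0=G_1=\sum_jp_j\,e_j\otimes e_j-\tfrac14\mu_d\otimes\mu_d .$$
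For $\psi=\sum_j\psi_je_j$,
$$\langle\psi,G_0\psi\rangle=\sum_jp_j\psi_j^2-\Big(\sum_jp_j\psi_j\Big)^2 .$$
This is positive unless the $\psi_j$ are all equal, which forces $\psi=0$. So $G_0$ is positive definite. Finally, $G=\sum_jp_j\,e_j\otimes e_j$ has distinct eigenvalues, and $\delta_j^2/4=p_j$. ∎
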